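# The strong approximation of the empirical copula process in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations in $\mathbb R^d$ with independent continuous marginals, where $d$ may depend on $n$. We ask how closely the empirical copula process, or the multivariate empirical process, can be coupled in sup-norm with its Gaussian counterpart. The least possible mean error tends to $0$ if $\log_2 d\le(1-\varepsilon)\sqrt{\log_2 n}$, and to $\infty$ if $\log_2 d\ge(1+\varepsilon)\sqrt{\log_2 n}$. It is $n^{-1/2+o(1)}$ exactly when $d=o(\log n)$, polynomially small exactly when $d=O(\log n)$, and $o(\sqrt d)$ exactly when $d=n^{o(1)}$. These thresholds follow from upper and lower bounds which match on a logarithmic scale, except when $d$ is of the exact order $\log n$.

## 1. Introduction

### 1.1. A summary of the results

This paper deals with the approximation of the *empirical copula process* $\gamma_n$ by a *copula Brownian bridge* $B_C$, and of the *multivariate empirical process* $\alpha_n$ by a Brownian bridge $B$ (see §1.2 for definitions). As in the approximation theorem of Deheuvels [10], the marginals are assumed throughout to be continuous and independent. With $\|\cdot\|$ denoting the sup-norm, set

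$$\Delta_C(n,d)=\inf\mathbb E\|\gamma_n-B_C\|,\qquad \Delta_F(n,d)=\inf\mathbb E\|\alpha_n-B\|,$$

the infima being over all joint constructions of the sample and the Gaussian process.

For $d=2$, Deheuvels approximated $\gamma_n$ at the Bahadur–Kiefer rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ (see also [4]). In his Remark 2.1, the obstacle to going further is the dimension. For $\alpha_n$ he relied on the rate $n^{-1/(2d)}(\log n)^{3/2}$ of Massart [17], far from the rates $n^{-1/2}(\log n)^d$ known for $d=1,2$ [16, 21]. A rate $n^{-1/6}$, up to a power of $\log n$ depending on $d$, is obtained in [9], and [6] gives a recent account of the subject. In the other direction, Beck [1] proved a lower bound of order $n^{-1/2}(\log n)^{(d-1)/2}$, which is raised to $n^{-1/2}(\log n)^{d-3/2}$ in [22].

All these results concern a fixed $d$. For growing $d$, it is known that $\mathbb E\|\alpha_n\|$ is of order $\sqrt d$ when $d\le n$ [15, 11], and Bücher and Pakzad [5] have linearized the margins of $\gamma_n$ of a fixed order. We know of no earlier determination of the dimensions in which the whole process has a Gaussian approximation. This is the object of our main result.

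**Theorem 1.1.** *Let the marginals be continuous and independent, let $d=d_n\ge2$, and let $\Delta_n$ stand for either $\Delta_C(n,d)$ or $\Delta_F(n,d)$. The following hold as $n\to\infty$.*

(i) *If $d=o(\log n)$, then*
$$\Delta_n=\frac{(\log n)^{O(1)}}{\sqrt n}\left\{\frac{(e+o(1))\log n}{\pi d}\right\}^{d},$$
*where the exponent $O(1)$ is ultimately bounded by an absolute constant.*

(ii) *If $d/\log n$ stays in a compact subset of $(0,\infty)$, then, for some $\varepsilon>0$ and all large $n$,*
$$n^{-1/2+\varepsilon}\le\Delta_n\le n^{-\varepsilon}.$$

(iii) *If $d/\log n\to\infty$ and $d=n^{o(1)}$, then*
$$\Delta_n=\sqrt d\;2^{-(1/2+o(1))\kappa_n},\qquad\text{where}\quad \kappa_n=\frac{\log n}{\log(d/\log n)}.$$

(iv) *If $d\ge n^{\varepsilon}$ for some $\varepsilon>0$, then $\Delta_n\ge c(\varepsilon)\sqrt d$ for all large $n$, with $c(\varepsilon)>0$.*

*For large $n$, each lower bound also holds for the error of every construction, with probability at least $1-e^{-n}$.*

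**Corollary 1.1.** *In the setting of Theorem 1.1, for each $\varepsilon>0$,*
$$\Delta_n\to0\ \text{ if }\ d\le2^{(1-\varepsilon)\sqrt{\log_2n}},\qquad \Delta_n\to\infty\ \text{ if }\ d\ge2^{(1+\varepsilon)\sqrt{\log_2n}}.\tag{1.1}$$
*Moreover:*

(a) *$\Delta_n=n^{-1/2+o(1)}$ if and only if $d=o(\log n)$;*

(b) *$\Delta_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $d=O(\log n)$;*

(c) *$\Delta_n=o(\sqrt d)$ if and only if $d=n^{o(1)}$.*

**Remark 1.1.** 1°. Both $\mathbb E\|B\|$ and $\mathbb E\|B_C\|$ are $O(\sqrt d)$. Thus, once $d$ is a power of $n$, however small, every construction makes an error of the order of the Gaussian process itself.

2°. The constant $2$ in (iii) has a simple origin. In the Hoeffding decomposition of the indicator of a box, the terms of order $k$ have total variance at most $2^{-k}$, and this is nearly attained. There are $\binom dk$ interactions of order $k$, while the ranks carry only $n^{1+o(1)}$ bits. These two numbers balance at $k\sim\kappa_n$.

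3°. We determine neither the exact power of $n$ in (ii) nor the exponent $O(1)$ in (i). In particular, (i) does not improve upon [21] for $\alpha_n$ when $d=2$.

Notation and classical tools are gathered in §§1.2–1.3. The upper bounds are prepared in §§2.1–2.4 and the lower bounds in §2.5. Theorem 1.1 and Corollary 1.1 are proved in §2.6.

### 1.2. The empirical copula process and its limit

By [10, Corollary 1.1], we may take the observations $U_1,\dots,U_n$ independent and uniform on $[0,1]^d$. We assume $n\ge3$. Let $F_n$ be the empirical distribution function, $G_{n;j}$ its marginals, and $G_n(u)=(G_{n;j}(u_j))_{j\le d}$. An *empirical copula* is a copula $C_n$ such that
$$C_n(G_n(u))=F_n(u)\quad\text{for all }u.\tag{1.2}$$
It is not unique [10, §1.3], and we fix any version which is a function of the ranks. Put
$$f_t(u)=\mathbf 1\{u\le t\},\qquad \mathbb U(t)=\prod_jt_j,\qquad p_j(t)=\prod_{k\ne j}t_k,\qquad \gamma_n=\sqrt n\,(C_n-\mathbb U).$$

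Let $W$ be an isonormal Gaussian process on $L^2=L^2([0,1]^d)$, whose norm is written $\|\cdot\|_2$. Set
$$\alpha_n(f)=n^{-1/2}\sum_{i=1}^n\Big\{f(U_i)-\int f\Big\},\qquad B(f)=W\Big(f-\int f\Big).$$
We write $\alpha_n(t)=\alpha_n(f_t)$ and $B(t)=B(f_t)$, and denote the marginal processes by $\alpha_{n;j}$ and $B_j$. The copula Brownian bridge is
$$B_C(t)=B(t)-\sum_{j=1}^dp_j(t)B_j(t_j)=W(\Pi f_t),\tag{1.3}$$
where $\Pi$ projects $L^2$ onto the orthogonal complement of the additive functions $\sum_jg_j(u_j)$. In particular, $W(\Pi\,\cdot)$ is independent of $(B_1,\dots,B_d)$. Gaussian processes indexed by $t$ are taken continuous.

### 1.3. Some classical bounds

The letter $K$ denotes absolute constants, which may change from line to line. We use freely the inequalities of Bernstein, Khintchine, Anderson, Sudakov–Fernique and Dvoretzky–Kiefer–Wolfowitz. The first fact below combines Dudley's entropy bound with the Gaussian Poincaré inequality (see, e.g., [13] for background).

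**Fact 1.** Let $\mathcal F\subset L^2$ have $x$-nets of at most $(K/x)^{4d}$ elements for $0<x\le1$, and let $\sup_{\mathcal F}\|f\|_2\le\delta\le2$. Then $\sup_{\mathcal F}|W(f)|$ has mean at most $K\delta\sqrt{d\log(4/\delta)}$ and variance at most $\delta^2$.

The boxes $[0,t]$ form a class of Vapnik–Chervonenkis dimension $d$. The next fact therefore follows from [14], [7, Corollary 5.1] and Fact 1.

**Fact 2.** For $d\ge1$ and $0<\delta\le1$, the class $\{f_t\}$ has a $\delta$-net in $L^2$ of at most $(K/\delta)^{2d}$ elements, and
$$\mathbb E\sup_{\|f_s-f_t\|_2\le\delta}\big\{|\alpha_n(s)-\alpha_n(t)|+|B(s)-B(t)|\big\}\le K\delta\sqrt{d\log(e/\delta)}+\frac{Kd\log(e/\delta)}{\sqrt n}.$$

## 2. Strong approximations

### 2.1. A coupling for sums of bounded vectors

We need an auxiliary coupling whose error in each direction does not depend on the number of coordinates. Transport along the heat flow goes back to Otto and Villani [20], and its combination with exchangeable pairs to Bonis [3] (see also [12]). We use a contour integral to make the error terms exactly symmetric.

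**Lemma 2.1.** *Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^N$ with $|X_i|\le1$. Let $S=\sum_iX_i$ have covariance $\Sigma$, and let $q\ge2$. On an enlarged probability space, there is a vector $S^*$ with law $N(0,\Sigma)$ such that*
$$\|\theta\cdot(S-S^*)\|_{L^q}\le Kq(\log n)|\theta|\quad\text{for all }\theta\in\mathbb R^N.$$

**Proof.** Let $Z$ be standard normal in $\mathbb R^N$ and independent of the $X_i$. Put $Y_\tau=S+\sqrt\tau Z$ and $\tau_0=q\log^2n$.

*Step 1.* We show that, for $\tau\ge\tau_0$ and $w\in\mathbb R^N$,
$$\big\|\mathbb E[w\cdot(S-\tau^{-1/2}\Sigma Z)\mid Y_\tau]\big\|_{L^q}\le Kq\,\tau^{-1/2}\,|(\Sigma+\tau)^{1/2}w|.\tag{2.1}$$
By duality, it suffices to test against a bounded $g$ with $\|g(Y_\tau)\|_{L^{q'}}\le1$, where $1/q+1/q'=1$.

Set $R=\sqrt{\tau/q}\ge\log n$. For $h\in\mathbb C^N$, with the dot product extended bilinearly, let
$$\Lambda(h)=\exp\{\tau^{-1/2}h\cdot Z-h\cdot h/(2\tau)\}.$$
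Then $\|\Lambda(h)\|_{L^q}\le\exp\{q|h|^2/(2\tau)\}$. Together with the Schwarz lemma, this gives
$$\|\Lambda(h)\|_{L^q}\le K,\qquad\|\Lambda(h)-1\|_{L^q}\le K|h|/R\qquad\text{for }|h|\le4R.\tag{2.2}$$
The function $\Phi(h)=\mathbb E[g(Y_\tau-X_1)\Lambda(h)]$ is entire. A shift of $Z$ shows that, for real $x$,
$$\Phi(x+h)=\mathbb E[g(x+Y_\tau-X_1)\Lambda(h)].\tag{2.3}$$

Take two further independent copies $(X_i')$ and $(X_i'')$ of $(X_i)$. Put $\delta_i=X_i-X_i'$ and $F(z)=\Phi(X_1''+z\delta_1)$. We have $\Sigma=\frac n2\mathbb E\,\delta_1\delta_1^{\top}$, and (2.3) gives $\mathbb E\nabla\Phi(X_1'')=\tau^{-1/2}\mathbb E[g(Y_\tau)Z]$. Hence
$$\tau^{-1/2}\,\mathbb E[g(Y_\tau)\,w\cdot\Sigma Z]=\tfrac n2\,\mathbb E[(w\cdot\delta_1)F'(0)].\tag{2.4}$$
Integrate $\pi^2F(z)/\sin^2(\pi z)$ around the rectangle $|\mathrm{Re}\,z|\le\frac12$, $|\mathrm{Im}\,z|\le R$. With the probability density $\varphi(y)=\pi/(2\cosh^2\pi y)$, we get
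$$F'(0)=\int_{-R}^R\{F(\tfrac12+\mathrm iy)-F(-\tfrac12+\mathrm iy)\}\varphi(y)\,dy+\mathcal R,$$
where $\mathcal R$ comes from the horizontal sides. By (2.2), (2.3) and Hölder's inequality, $\mathbb E|\mathcal R|\le Ke^{-2\pi R}\le K/n$.

Define
$$h_i(y)=X_i''-\tfrac12(X_i+X_i')+\mathrm iy\delta_i,\qquad\chi_i=\int_{-R}^R\Lambda(h_i(y))\varphi(y)\,dy.$$
Then $F(\frac12+\mathrm iy)=\Phi(X_1+h_1(y))$ and $F(-\frac12+\mathrm iy)=\Phi(X_1'+h_1(y))$. Exchanging $X_1$ with $X_1'$, and $y$ with $-y$, shows that the two vertical sides contribute equally to (2.4). By (2.3), the quantity (2.4) is therefore within $K|w|$ of $\mathbb E[g(Y_\tau)\sum_i(w\cdot\delta_i)\chi_i]$. Also $\mathbb E[g(Y_\tau)\,w\cdot S]=\mathbb E[g(Y_\tau)\sum_iw\cdot\delta_i]$. So the left side of (2.1) is at most
$$\Big\|\sum_i(w\cdot\delta_i)(1-\chi_i)\Big\|_{L^q}+K|w|.\tag{2.5}$$

Each $\chi_i$ is real, and is unchanged when $X_i$ and $X_i'$ are exchanged. This exchange changes the sign of the $i$th summand in (2.5) and of no other, so Khintchine's inequality applies. By (2.2), the $L^q$-norm of $1-\chi_i$ with respect to $Z$ alone is at most $K/R$. Using Minkowski's inequality in $Z$, and then Bernstein's inequality, we bound the first term of (2.5) by
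$$\frac{K\sqrt q}R\Big\|\sum_i(w\cdot\delta_i)^2\Big\|_{L^{q/2}}^{1/2}\le\frac{Kq}{\sqrt\tau}\,(w\cdot\Sigma w+q|w|^2)^{1/2}.$$
Since $\tau\ge q$, this proves (2.1).

*Step 2.* The density $\pi_\tau$ of $Y_\tau$ solves the heat equation, and
$$\nabla\log\pi_\tau(y)=-\tau^{-1/2}\,\mathbb E[Z\mid Y_\tau=y].$$
As $S$ is bounded, this field is smooth, and Lipschitz uniformly in $\tau\ge\tau_0$. Hence the solution of $\dot y_\tau=-\frac12\nabla\log\pi_\tau(y_\tau)$, $y_{\tau_0}=Y_{\tau_0}$, has density $\pi_\tau$ at each time $\tau$. With $M_\tau=\Sigma^{1/2}(\Sigma+\tau)^{-1/2}$,
$$\frac d{d\tau}M_\tau y_\tau=-\tfrac12M_\tau(\Sigma+\tau)^{-1}\,\mathbb E[S-\tau^{-1/2}\Sigma Z\mid Y_\tau=y]\Big|_{y=y_\tau}.$$
The eigenvalues of $\Sigma$ are at most $n$. By (2.1), the scalar product of this derivative with $\theta$ has $L^q$-norm at most
$$Kq\tau^{-1/2}|\Sigma^{1/2}(\Sigma+\tau)^{-1}\theta|\le Kq\min(\tau^{-1},n^{1/2}\tau^{-3/2})|\theta|.$$
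Its integral over $[\tau_0,\infty)$ is at most $Kq(\log n)|\theta|$. Thus $M_\tau y_\tau$ converges in $L^q$ to a vector $S^*$. The law of $S^*$ is $N(0,\Sigma)$, because $M_\tau Y_\tau\to\Sigma^{1/2}Z$.

Finally, $S-M_{\tau_0}Y_{\tau_0}=(I-M_{\tau_0})S-\sqrt{\tau_0}M_{\tau_0}Z$, and both terms have covariance at most $\tau_0I$. By Bernstein's inequality, the scalar product of this difference with $\theta$ has $L^q$-norm at most $K(\sqrt{q\tau_0}+q)|\theta|\le Kq(\log n)|\theta|$. □

### 2.2. The multivariate empirical process

Call a kernel $g(t,u)$ *$A$-factorable* if $g(t,u)=\theta(t)\cdot v(u)$ in some Euclidean space, with $v$ Borel, $|v|\le1$ and $|\theta|\le A$. This is the factorization norm used in discrepancy theory [18]. By weighted direct sums and tensor products, the constants $A$ add when kernels are added, and multiply when kernels are multiplied. Call a pair $(A,b)$ *admissible* if some $A$-factorable $g$ satisfies
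$$\sup_t\|f_t-g(t,\cdot)\|_2\le b.$$
For a joint construction of the sample and $W$, put
$$D=\|\alpha_n-B\|+\sum_{j=1}^d\|\alpha_{n;j}-B_j\|.$$

**Proposition 2.1.** *If $(A,b)$ is admissible and $n^{-1/2}\le b\le1$, there is a construction with*
$$\mathbb ED\le Kb\sqrt{d\log(e/b)+\log n}+K(A+d^2\log n)\frac{d\log^2n}{\sqrt n}.\tag{2.6}$$

**Proof.** Let $L=\lceil\log_2n\rceil$. Let $T$ consist of a $b$-net of $\{f_t\}$, together with the functions $d\,\mathbf 1\{u_j\le x\}$ for $j\le d$ and $x\in2^{-L}\mathbb Z\cap[0,1]$. By Fact 2, we may arrange that
$$q:=\max(2,\log|T|)\le K\{d\log(e/b)+\log n\}\le Kd\log n.$$
Let $v'(u)$ be the vector of the indicators $\mathbf 1\{u_j\in I\}$, over all $j$ and all dyadic intervals $I$ of length at least $2^{-L}$, divided by $\sqrt{d(L+1)}$. Then $|v'|\le1$, and each $d\,\mathbf 1\{u_j\le x\}$ in $T$ equals $\theta\cdot v'$ for some $|\theta|\le Kd^2\log n$.

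Apply Lemma 2.1 to the centered versions of the vectors $\frac13(v(U_i),v'(U_i))$. The vector $3n^{-1/2}S^*$ has the law of $(B(v),B(v'))$, so we may draw $W$ conditionally in such a way that the two coincide. As $|T|^{1/q}\le e$, the maximum of $|\alpha_n-B|$ over the functions $g(t,\cdot)$ attached to the net, and over the marginal functions in $T$, has mean at most
$$K(A+d^2\log n)\,q\log n/\sqrt n.$$

The remainders $f_t-g(t,\cdot)$ have $L^2$-norm at most $b$ and are bounded by $1+A$. By Bernstein's inequality and the Gaussian tail bound, the maxima of $|\alpha_n|$ and $|B|$ over the remainders attached to the net have mean at most $K\{b\sqrt q+(1+A)q/\sqrt n\}$.

To pass from $T$ to the full suprema, use Fact 2 in dimension $d$ with $\delta=b$, and in dimension $1$, for each marginal, with $\delta=n^{-1/2}$. □

### 2.3. The passage to ranks

We avoid the Bahadur–Kiefer remainder by changing the Gaussian process, as Csörgő and Révész [8] did for the quantile process.

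**Proposition 2.2.** *For any construction of the sample and $W$,*
$$\Delta_C(n,d)\le2\,\mathbb ED+Kd^2n^{-1/2}\log^2n.$$
*Hence, under the assumptions of Proposition 2.1, the right side of (2.6) bounds both $\Delta_F(n,d)$ and $\Delta_C(n,d)$.*

**Proof.** Let $Q_j$ be the increasing, piecewise linear bijection of $[0,1]$ which maps $i/(n+1)$ to the $i$th order statistic of the $j$th coordinate. Put $Q(t)=(Q_j(t_j))_{j\le d}$. Then $|G_{n;j}(Q_j(x))-x|\le1/n$. Set
$$\varepsilon_j=\sup_{x<x'}\Big|\sqrt{Q_j(x')-Q_j(x)}-\sqrt{x'-x}\Big|\le1.$$
Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and bracket the other intervals by these. With probability at least $1-1/n$, the square roots of the length and of the empirical measure of every interval then differ by at most $K\sqrt{\log n/n}$. Therefore
$$\mathbb E\varepsilon_j^2\le K\log n/n.\tag{2.7}$$

*Step 1: a time change.* Copulas are $1$-Lipschitz for the $\ell^1$-norm, so $\|\gamma_n-\gamma_n\circ G_n\circ Q\|\le2d/\sqrt n$. By (1.2) and Taylor's formula for $\mathbb U$,
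$$\Big|\gamma_n(G_n(u))-\alpha_n(u)+\sum_jp_j(u)\alpha_{n;j}(u_j)\Big|\le n^{-1/2}\Big(\sum_j\|\alpha_{n;j}\|\Big)^2.$$
Since $\mathbb E\|\alpha_{n;j}\|^2\le K$, comparison with (1.3) yields
$$\mathbb E\|\gamma_n-B_C\circ Q\|\le\mathbb ED+Kd^2/\sqrt n.\tag{2.8}$$

*Step 2: making the time change independent.* Using fresh randomness, draw a second array of marginal order statistics from the conditional law of the first, given $(B_1,\dots,B_d)$. Mark the associated objects by a tilde. Then $\widetilde Q$ is independent of $W(\Pi\,\cdot)$, and
$$\mathbb E\sum_j\|G_{n;j}-\widetilde G_{n;j}\|\le2\,\mathbb ED/\sqrt n.$$
If $\widetilde Q_j(x)=Q_j(x')$, then $|x-x'|\le\|G_{n;j}-\widetilde G_{n;j}\|+2/n$, while $|Q_j(x)-Q_j(x')|\le2|x-x'|+2\varepsilon_j^2$. Thus $\Theta=\sum_j\|Q_j-\widetilde Q_j\|$ satisfies
$$\mathbb E\Theta\le4\,\mathbb ED/\sqrt n+Kd\log n/n.$$
Let
$$\Xi=\sup_{s,t}\frac{|B_C(s)-B_C(t)|}{\|f_s-f_t\|_2+n^{-1/2}}.$$
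Fact 1, applied at $O(\log n)$ dyadic scales, gives $\mathbb E\Xi^2\le Kd\log n$. As $\|f_s-f_t\|_2^2\le\sum_j|s_j-t_j|$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|B_C\circ Q-B_C\circ\widetilde Q\|\le K\sqrt{d\log n\,(\mathbb E\Theta+1/n)}\le\mathbb ED+Kd\log n/\sqrt n.\tag{2.9}$$

*Step 3: removing the time change.* Condition on $\widetilde Q$ and fix $j$. For a dyadic interval $I$ with halves $I_-$ and $I_+$, let $e_I$ be the indicator of $\widetilde Q_j(I)$, normalized in $L^2[0,1]$. Put
$$a_\pm=\{|\widetilde Q_j(I_\pm)|/|\widetilde Q_j(I)|\}^{1/2},\qquad h_I=a_+e_{I_-}-a_-e_{I_+}.$$
The functions $1$ and $h_I$ are orthonormal. Let $O_j$ be the isometry of $L^2[0,1]$ which fixes $1$ and maps the usual Haar function of $I$ to $h_I$. With $e_I^0=|I|^{-1/2}O_j\mathbf 1_I$, we have
$$e_{I_\mp}=a_\mp e_I\pm a_\pm h_I,\qquad e^0_{I_\mp}=(e_I^0\pm h_I)/\sqrt2.$$
The inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$ shows that $(a_-,a_+)$ is within $2\widetilde\varepsilon_j|I_\pm|^{-1/2}$ of $(2^{-1/2},2^{-1/2})$. So the numbers $\beta_I=|I|^{1/2}\|e_I-e_I^0\|_2$ satisfy
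$$\beta_{[0,1]}=0,\qquad\beta_{I_\pm}\le\beta_I/2+2\widetilde\varepsilon_j.$$
It follows that $\beta_I\le4\widetilde\varepsilon_j$, and that $\|\mathbf 1_{\widetilde Q_j(I)}-O_j\mathbf 1_I\|_2\le5\widetilde\varepsilon_j$. Any $[0,x]$ is a union of at most $\lceil\log_2n\rceil$ dyadic intervals and one interval of length at most $1/n$. Hence, with $O=O_1\otimes\dots\otimes O_d$, telescoping the tensor product gives
$$\sup_t\|f_{\widetilde Q(t)}-Of_t\|_2\le\delta:=K\sum_j(\widetilde\varepsilon_j\log n+n^{-1/2}).$$

Each $O_j$ fixes $1$ and maps centered functions to centered functions, so $O$ commutes with $\Pi$. Consequently $B_C'(t)=W(\Pi Of_t)$ is a copula Brownian bridge given $\widetilde Q$, and therefore also unconditionally. By Facts 1 and 2 and by (2.7),
$$\mathbb E\|B_C\circ\widetilde Q-B_C'\|\le K\sqrt{d\log n}\;\mathbb E\delta\le Kd^{3/2}n^{-1/2}\log^2n.$$
Adding (2.8) and (2.9) completes the proof. □

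### 2.4. Two families of admissible pairs

Both constructions truncate a tensor product expansion, a standard device in multivariate approximation (see, e.g., [19]). The first is suited to small dimensions.

**Lemma 2.2.** *If $d\le(\log n)/\pi$, then $(A,A/\sqrt n)$ is admissible for*
$$A=e^d\Big(\frac{\log n}{\pi d}+\frac32\Big)^d.$$

**Proof.** Let $\psi(x)=x-\lfloor x\rfloor-\frac12$. For almost every $u_j$, we have $\mathbf 1\{u_j\le t_j\}=\psi(u_j-t_j)+t_j-\psi(u_j)$. Thus
$$f_t(u)=\sum_{J\subset\{1,\dots,d\}}\ \prod_{j\in J}\psi(u_j-t_j)\prod_{j\notin J}\{t_j-\psi(u_j)\}.$$
Each factor $t_j-\psi(u_j)$ is $\frac32$-factorable and bounded by $\frac32$.

Put $\epsilon=d/\log n$ and $m=1/(\pi\epsilon)\ge1$. The nonzero Fourier coefficients of $\psi$ have moduli $1/(2\pi|k|)$, and
$$\sum_{k\ne0}(2\pi|k|)^{-1-\epsilon}\le m(1+\epsilon)(2\pi)^{-\epsilon}\le m.$$
So $\prod_{j\in J}\psi(u_j-t_j)=\sum_ka_ke^{2\pi\mathrm ik\cdot(u-t)}$, with $\sum_k|a_k|^{1+\epsilon}\le m^{|J|}$. Keep the terms with $|a_k|\ge m^{|J|}/n$. Then
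$$\sum_{\rm kept}|a_k|\le n^\epsilon m^{|J|},\qquad\sum_{\rm discarded}|a_k|^2\le n^{\epsilon-1}m^{2|J|}.$$
Every kernel $\cos\{2\pi k\cdot(u-t)+c\}$ is $1$-factorable. The kept part is therefore $n^\epsilon m^{|J|}$-factorable, and the discarded part has $L^2$-norm at most $n^{\epsilon-1/2}m^{|J|}$. Summing over $J$ gives the constant $n^\epsilon(m+\frac32)^d=A$. □

The second construction gives a precise form to the principle that a conjunction is close to a function of low degree under a product measure (compare [2]).

**Lemma 2.3.** *For each $y\in(1,2)$ there is an $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $s=\log y/\log(1/\eta)$. Then, for all $d$ and $N\ge1$, the pair $(\sqrt{2N}/b,\,b)$ is admissible whenever $b^2\ge2N^{-s}e^{4\eta d}$.*

**Proof.** In the Haar basis of $L^2[0,1]$, give weight $\omega=1$ to the constant function. For $l\ge0$ and $1\le i\le2^l$, give weight $\omega=\eta\{i(l+1)\}^{-2}$ to the function supported by $[1-i2^{-l},1-(i-1)2^{-l}]$. The weights sum to at most $1+3\eta$. We claim that, for small $\eta$,
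$$\sum_\phi\omega(\phi)^{-s}\langle\mathbf 1_{[0,t]},\phi\rangle^2\le1+\eta\quad\text{for all }t\in[0,1].\tag{2.10}$$

The cases $t=0,1$ are clear. Otherwise put $z=1-t$. At level $l$ there is at most one nonzero coefficient $c_l$, and its index satisfies $i_l\le1+2^lz$. Moreover,
$$c_l^2\le\min(2^{-l},2^lz^2),\qquad\sum_lc_l^2=tz,\qquad l+1\le(1+2^lz)\log_2(2/z).$$
Summing two geometric series, we obtain $\sum_lc_l^2\{i_l(l+1)\}^{1/4}\le Kz\log_2(2/z)$. Take $\eta_0$ so small that $s\le1/16$, and note that $\eta^{-s}=y$. By Hölder's inequality, the left side of (2.10) is at most
$$t^2+y\,(tz)^{1-8s}\{Kz\log_2(2/z)\}^{8s}\le t^2+yz\sqrt t\,\{K\log_2(2/z)\}^{8s}.$$
For $z\ge\eta^2$, the last factor tends to $1$ uniformly as $\eta\to0$. The bound is then at most $t^2+2(1-t)\sqrt t\le1$. For $z<\eta^2$, it is at most $1+Kz\log_2(2/z)\le1+\eta$. This proves (2.10).

Give the product weights to the tensor Haar basis of $L^2$. Let $\phi_1,\phi_2,\dots$ be its elements of weight at least $(1+3\eta)^d/N$. There are at most $N$ of them. By (2.10), the orthogonal projection $P$ onto their span satisfies
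$$\|f_t-Pf_t\|_2^2\le\{(1+3\eta)^d/N\}^s(1+\eta)^d\le b^2/2.$$
By Markov's inequality, the complement of $E=\{\sum_i\phi_i^2\le2N/b^2\}$ has measure at most $b^2/2$. The kernel $g(t,\cdot)=\mathbf 1_EPf_t$ is thus within $b$ of $f_t$ in $L^2$. It is $\sqrt{2N}/b$-factorable, because $\|Pf_t\|_2\le1$. □

### 2.5. Lower bounds

We compare the number of possible paths with a Gaussian small ball probability. For $\alpha_n$ and fixed $d$, this argument is used in [22], and Proposition 2.3 is a version of that bound with explicit dependence on $d$. Large dimensions require the different construction of Proposition 2.4.

Throughout this subsection, $(\xi,\mathcal G)$ is either $(\gamma_n,B_C)$ or $(\alpha_n,B)$, under an arbitrary joint construction, and $H=3nd\log n$. Note that $\gamma_n$ has at most $(n!)^d\le e^H$ possible paths.

**Lemma 2.4.** *Let $\|\cdot\|_*\le\|\cdot\|$ be a seminorm, and suppose that $\xi$ is almost surely within $\|\cdot\|_*$-distance $\rho$ of a fixed set of at most $e^H$ functions. Let $P$ be the orthogonal projection onto a closed subspace of the range of $\Pi$, and put $\mathcal G_0(t)=W(Pf_t)$. If $\mathbb P(\|\mathcal G_0\|_*\le2\rho)\le e^{-2H}$, then*
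$$\mathbb P(\|\xi-\mathcal G\|\le\rho)\le e^{-H}.\tag{2.11}$$

**Proof.** The processes $\mathcal G_0$ and $\mathcal G-\mathcal G_0$ are independent. By Anderson's inequality, $\mathbb P(\|\mathcal G-\phi\|_*\le2\rho)\le e^{-2H}$ for each fixed $\phi$. Take the union over the given set. □

**Proposition 2.3.** *Let $2\le\nu\le d\le\log^2n$, with $\nu$ an integer and $\nu\le(\log n)/7$. Put $\eta=\frac\nu{\log n}\log\frac{e\log n}\nu$, so that $\eta\le\frac12$. For $n\ge K$, inequality (2.11) holds with*
$$\rho=\frac{\{(1-\eta)\log n\}^{\nu-1}}{50\,\pi^\nu(\nu-1)!\,\sqrt{nd\log n}}.$$

**Proof.** Let $\|\cdot\|_*$ be the $L^2$-norm on the face $\{t_j=1\text{ for }j>\nu\}$. Rounding all coordinates of the sample up to multiples of $n^{-3}$ leaves $e^H$ possibilities. It moves $\alpha_n$ by at most $\sqrt\nu/n$ in this seminorm, which is less than $\rho$ for large $n$.

Let $P$ project onto the functions of $u_1,\dots,u_\nu$ which are centered in each variable. On the face, $\mathcal G_0$ has covariance $\prod_{j\le\nu}(s_j\wedge t_j-s_jt_j)$, whose eigenvalues are $\prod_{j\le\nu}(\pi k_j)^{-2}$, for integers $k_j\ge1$. Set
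$$X=\frac{4H(\nu-1)!}{\{(1-\eta)\log n\}^{\nu-1}},\qquad\text{so that}\qquad\frac X2\ge\frac{n\,\nu!}{(\log n)^\nu}\ge n^{1-\eta}.$$
The number $N$ of indices with $\prod_jk_j\le X$ is at least the volume of $\{x\in[1,\infty)^\nu:\prod_jx_j\le X\}$. Thus
$$N\ge\int_1^X\frac{(\log x)^{\nu-1}}{(\nu-1)!}\,dx\ge\frac X2\,\frac{\{(1-\eta)\log n\}^{\nu-1}}{(\nu-1)!}=2H.$$
By the Karhunen–Loève expansion, $\|\mathcal G_0\|_*^2\ge\pi^{-2\nu}X^{-2}\chi_N^2$, where $\chi^2_N$ is chi-square with $N$ degrees of freedom. We have $\mathbb P(\chi_N^2\le e^{-3}N)\le e^{-N}$ and $2\rho\le e^{-3/2}\sqrt{2H}\,\pi^{-\nu}X^{-1}$. So Lemma 2.4 applies. □

**Proposition 2.4.** *Let $d\ge K$, and let $k,R\ge2$ be integers such that*
$$\Big(\frac{\lfloor d/2\rfloor}{e^2R^2k}\Big)^k\ge2H.\tag{2.12}$$
*Then (2.11) holds with*
$$\rho=\frac{\sqrt d}{20}\Big(\frac{2^{-k}e^{-k/R}}{Rk+1}\Big)^{1/2}.$$

**Proof.** We use one half of the coordinates to produce many independent Brownian sheets indexed by the other half. Put $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1$ and $m=Rk$. By (2.12), $m\le d_1$.

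Let $\mathcal J$ be a maximal family of $m$-subsets of $\{1,\dots,d_1\}$, any two of which share fewer than $k$ elements. A given $m$-subset shares $k$ or more elements with at most $\binom mk\binom{d_1-k}{m-k}$ of the $m$-subsets. By maximality,
$$|\mathcal J|\ge\binom{d_1}k\binom mk^{-2}\ge\Big(\frac{d_1}{e^2R^2k}\Big)^k\ge2H.$$

Let $z=1/(2R-1)$. For $J\in\mathcal J$ and $x\in\{0,1\}^{d_2}$, define a point $t(J,x)$ as follows. Among its first $d_1$ coordinates, those in $J$ equal $1-z$ and the others equal $1$. Its last $d_2$ coordinates form the vector $t''(x)=(e^{-x_j/d_2})_{j\le d_2}$. Let $\|\cdot\|_*$ be the maximum modulus over these points. The restriction of $\alpha_n$ to them takes at most $2^{nd}\le e^H$ values.

Write $\phi_j(u)=\mathbf 1\{u_j\le1-z\}-(1-z)$. Let $P$ project onto the closed span of the functions
$$\Big(\prod_{j\in I}\phi_j\Big)\,g(u_{d_1+1},\dots,u_d),\qquad I\subset\{1,\dots,d_1\},\quad|I|=k,\quad g\in L^2([0,1]^{d_2}).$$
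As $k\ge2$, this span lies in the range of $\Pi$. Expanding $\prod_{j\in J}(1-z+\phi_j)$ gives
$$Pf_{t(J,x)}=\Big\{(1-z)^{m-k}\sum_{I\subset J,\,|I|=k}\ \prod_{j\in I}\phi_j\Big\}\otimes f_{t''(x)}.$$
Distinct members of $\mathcal J$ have no $k$-subset in common, so the functions in braces are orthogonal. Hence $\mathcal G_0(t(J,x))=\sigma W_J(t''(x))$, where the $W_J$ are independent Brownian sheets on $[0,1]^{d_2}$, and
$$\sigma^2=\binom mk(1-z)^{2(m-k)}\{z(1-z)\}^k=2^{-k}(1-z^2)^m\binom mk\Big(\frac1R\Big)^k\Big(1-\frac1R\Big)^{m-k}.$$
The integer $k$ is the mode of the binomial law with parameters $m$ and $1/R$, and $(1-z^2)^m\ge e^{-k/R}$. Thus $\sigma^2\ge2^{-k}e^{-k/R}/(m+1)$, that is, $2\rho\le\sigma\sqrt d/10$.

Since $e^{-a}$ has slope at least $e^{-1}$ in modulus on $[0,1]$,
$$\mathbb E\{W_J(t''(x))-W_J(t''(x'))\}^2\ge(ed_2)^{-1}\sum_j|x_j-x_j'|.$$
Compare with $(ed_2)^{-1/2}\sum_jx_jZ_j$, the $Z_j$ being independent standard normal variables. The Sudakov–Fernique inequality gives
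$$\mathbb E\max_xW_J(t''(x))\ge\sqrt{d_2/(2\pi e)}\ge\sqrt d/6.$$
This maximum has variance at most $1$. So, for $d\ge K$, it is at most $\sqrt d/10$ with probability at most $1/e$. By independence, $\mathbb P(\|\mathcal G_0\|_*\le2\rho)\le e^{-|\mathcal J|}\le e^{-2H}$, and Lemma 2.4 applies. □

### 2.6. Proof of Theorem 1.1

All upper bounds come from (2.6), through Proposition 2.2. All lower bounds come from (2.11), which also yields the last assertion of the theorem.

(i) The constant of Lemma 2.2 is $A=\{(e+o(1))\log n/(\pi d)\}^d=n^{o(1)}$. With $b=A/\sqrt n$, (2.6) gives $\Delta_n\le KAn^{-1/2}\log^6n$. Conversely, take $\nu=d$ in Proposition 2.3. Then $\eta\to0$, and Stirling's formula gives
$$\rho\ge\frac1{K\sqrt n\,(\log n)^{3/2}}\Big\{\frac{(1-\eta)e\log n}{\pi d}\Big\}^d.$$

(ii) Suppose only that $d\le c\log n$. In Lemma 2.3 take $y=3/2$, and fix $\eta$ so small that $s\le1/16$ and $4c\eta\le s/4$. This is possible because $\eta/s\to0$ as $\eta\to0$. With $N=\sqrt n$, the pair $(n^{1/4+s/8},\sqrt2\,n^{-s/8})$ is admissible, and (2.6) gives $\Delta_n\le n^{-s/8+o(1)}$.

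Suppose in addition that $d\ge c'\log n$, where we may take $c'\le1/20$. Apply Proposition 2.3 with $\nu=\lfloor c'\log n\rfloor$. Since $\log n/(2\pi\nu)\ge e$, we get $\rho\ge n^{-1/2+c'-o(1)}$.

(iii) Here $x=d/\log n\to\infty$, $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$. Fix $\varepsilon\in(0,1)$ and $y\in(1,2)$. Apply Lemma 2.3 with $N=n^{1-\varepsilon}$ and $\eta=1/(x\log^2x)$. Then $\eta d=o(\kappa_n)$ and $s\sim\log y/\log x$. We obtain an admissible pair with
$$b^2=y^{-(1-\varepsilon+o(1))\kappa_n}=n^{-o(1)},\qquad A=n^{(1-\varepsilon)/2+o(1)}.$$
The second term of (2.6) is $n^{-\varepsilon/2+o(1)}=o(b)$, and the first is $O(b\sqrt{d\kappa_n})$. Letting $\varepsilon\downarrow0$ and $y\uparrow2$ proves the upper bound.

For the lower bound, fix $R\ge2$ and take $k=\lceil(1+\varepsilon)\kappa_n\rceil$. As $k=o(\log n)$, the left side of (2.12) is ultimately at least $x^k\ge n^{1+\varepsilon}\ge2H$. Proposition 2.4 gives
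$$\rho=\sqrt d\,\exp\{-\tfrac12(1+\varepsilon+o(1))(\log2+1/R)\,\kappa_n\}.$$
Now let $\varepsilon\downarrow0$ and $R\uparrow\infty$.

(iv) Take $R=2$ and $k=\lceil2/\varepsilon\rceil+2$. The left side of (2.12) is at least a positive constant times $d^k\ge n^2d^2$. So Proposition 2.4 applies for all large $n$, and gives the claim. □

**Proof of Corollary 1.1.** Every subsequence has a further subsequence falling under one of the cases (i)–(iv), and the proofs above apply along subsequences. Statements (a)–(c) follow, since in case (iii) we have $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$.

As for (1.1), we have $\Delta_n\to0$ in cases (i) and (ii), and $\Delta_n\to\infty$ in case (iv). In case (iii),
$$2\log_2\Delta_n=\log_2d-(1+o(1))\kappa_n.$$
If $\log_2d\le(1-\varepsilon)\sqrt{\log_2n}$, then $\kappa_n\ge\log_2n/\log_2d\ge\sqrt{\log_2n}$, and the right side tends to $-\infty$. If $\log_2d\ge(1+\varepsilon)\sqrt{\log_2n}$, then $\kappa_n\sim\log_2n/\log_2d\le\sqrt{\log_2n}$, and it tends to $+\infty$. □

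## References

1. J. Beck, *Lower bounds on the approximation of the multivariate empirical process.* — Z. Wahrsch. verw. Gebiete **70** (1985), 289–306.
2. E. Blais, R. O'Donnell, K. Wimmer, *Polynomial regression under arbitrary product distributions.* — Machine Learning **80** (2010), 273–294.
3. T. Bonis, *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.* — Probab. Theory Related Fields **178** (2020), 827–860.
4. S. Bouzebda, T. Zari, *Strong approximation of empirical copula processes by Gaussian processes.* — arXiv:0811.3330.
5. A. Bücher, C. Pakzad, *The empirical copula process in high dimensions: Stute's representation and applications.* — arXiv:2405.05597.
6. M. D. Cattaneo, R. P. Masini, W. G. Underwood, *Higher-order Yurinskii coupling.* — arXiv:2611.41795.
7. V. Chernozhukov, D. Chetverikov, K. Kato, *Gaussian approximation of suprema of empirical processes.* — Ann. Statist. **42** (2014), 1564–1597.
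8. M. Csörgő, P. Révész, *Strong approximations of the quantile process.* — Ann. Statist. **6** (1978), 882–894.
9. J. Dedecker, F. Merlevède, E. Rio, *Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$.* — Electron. J. Probab. **19** (2014), no. 9, 1–56.
10. P. Deheuvels, *A multivariate Bahadur–Kiefer representation for the empirical copula process.* — Zap. Nauchn. Semin. POMI **364** (2009).
11. B. Doerr, *A lower bound for the discrepancy of a random point set.* — J. Complexity **30** (2014), 16–20.
12. X. Fang, Y. Koike, *From $p$-Wasserstein bounds to moderate deviations.* — Electron. J. Probab. **28** (2023).
13. E. Giné, R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge Univ. Press, 2016.
14. D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension.* — J. Combin. Theory Ser. A **69** (1995), 217–232.
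15. S. Heinrich, E. Novak, G. W. Wasilkowski, H. Woźniakowski, *The inverse of the star-discrepancy depends linearly on the dimension.* — Acta Arith. **96** (2001), 279–302.
16. J. Komlós, P. Major, G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I.* — Z. Wahrsch. verw. Gebiete **32** (1975), 111–131.
17. P. Massart, *Strong approximation for multivariate empirical and related processes, via KMT constructions.* — Ann. Probab. **17** (1989), 266–291.
18. J. Matoušek, A. Nikolov, K. Talwar, *Factorization norms and hereditary discrepancy.* — Int. Math. Res. Not. (2020), 751–780.
19. E. Novak, H. Woźniakowski, *Tractability of Multivariate Problems, Vol. I.* European Mathematical Society, Zürich, 2008.
20. F. Otto, C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.* — J. Funct. Anal. **173** (2000), 361–400.
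21. G. Tusnády, *A remark on the approximation of the sample DF in the multidimensional case.* — Period. Math. Hungar. **8** (1977), 53–55.
22. *The positivity barrier in empirical-to-Gaussian approximation.* — Preprint (2026), arXiv:2612.19842.
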